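# Multi-View Machines versus Shallow Networks: A Near-Optimal Width Lower Bound on Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one hidden layer needs exponentially many neurons to multiply $n$ real numbers, but one neuron multiplies $n$ bits. This paper shows that the exponential cost returns on binary features for the simplest *multi-view machine*, a product of $n$ affine forms in disjoint groups of bits. For almost all weights, two bits per group force width $2^{\Omega(n)}$, and $n\ln n$ bits per group force width $\Omega(2^n/\sqrt n)$, whereas $2^n$ sigmoids always suffice. The bounds concern approximation to arbitrary accuracy. They allow unbounded network weights and every o-minimal activation, including sigmoid, tanh, softplus and GELU. More generally, the partial-derivative lower bound for any polynomial in real variables transfers to binary features almost without loss. For sigmoid networks we also prove a bound at finite accuracy.

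## 1 Introduction

A learning model on binary features is a family of maps $f_a:\mathcal X\to\mathbb R$, where $\mathcal X=\{0,1\}^d$ and $a$ is a vector of weights. Zhang, Cui and Gouza [1] compare such models by writing each as a *reconciled polynomial machine* $f_a(x)=\psi(a)^\top\kappa(x)$, where $\kappa$ lists monomials in the features. One of their examples is the multi-view machine (MVM) [2]. With $n$ views $z_1,\dots,z_n\in\{0,1\}^b$ and a single factor, it is

$$
f_a(x)=\prod_{p=1}^n\ell_p,\qquad \ell_p=a_{p0}+\sum_{i=1}^b a_{pi}z_{pi},\qquad x=(z_1,\dots,z_n),\quad d=nb. \tag{1}
$$

An MVM with $k$ factors is a sum of $k$ such products on the same views. Another example is the network with one hidden layer. We consider it in the more general form

$$
g(x)=\sum_{j=1}^m u_j\,\sigma(Q_j(x)),\qquad \deg Q_j\le s, \tag{2}
$$

where the $Q_j$ are polynomials and all coefficients are arbitrary reals. We call $m$ the *width* and $s$ the *order*. Ordinary networks have $s=1$. Let $W_{\sigma,s}(f)$ be the least $m$ such that networks (2) of width $m$ approximate $f$ on $\mathcal X$ to every accuracy, or $\infty$ if there is none.

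The comparison of deep and shallow networks in [1, Theorem 4] rests on [1, Lemma 4], which says that a product of $n$ inputs needs $2^n$ hidden neurons. That bound comes from work on real inputs [3, 4], and it fails on $\mathcal X$. As already noted in [3], a product of bits is a conjunction, and one sigmoid approximates it. We ask how much of the bound holds for the product model (1) of [1] itself. The table gives the answer. Its lower bounds hold for almost every $a$ and every tame activation, as defined in Section 2.

| Setting | Lower bound on width | Sigmoids that suffice |
|---|---|---|
| $b=1$ | – | $n+1$ |
| $b\ge2$ | $(9/8)^n/(6\sqrt n)$ | $2^n$ |
| $b\ge n\ln n$ | $\Omega(2^n/\sqrt n)$ | $2^n$ |
| $k$ factors, $b\ge Ck^2n\ln(kn)$ | $\Omega(k2^n/\sqrt n)$ | $k2^n$ |
| order $s\ge2$, $b\ge 8s^2\ln(60s)$ | $(1+\frac1{3s})^n/(7\sqrt n)$ | $2^{\lceil n/s\rceil}$ |

Thus $2^n$ is correct on binary features up to a factor $O(\sqrt n)$. Counting parameters cannot show this, since the target has only $d+n$ weights.

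Earlier bounds on binary inputs restrict the weights or the activation, or are much smaller. The exponential bound of Martens et al. [5] limits the size of the weights. With arbitrary weights, Williams [6] proves superpolynomial bounds for sums of thresholds or ReLUs. Krishnan and Mossel [7] prove exponential bounds for ReLU networks of fixed depth that compute an explicit real-valued function exactly. Forbes, Kumar and Saptharishi [9] treat restricted arithmetic circuits. For depth-two sigmoid circuits with arbitrary weights, Li, Reichman, Williams and Wu [8] prove an $\Omega(d/\log d)$ bound for the different task of classifying by an explicit Boolean function.

Two simple arguments handle special activations. Piecewise linear networks lie in finitely many linear spaces of small dimension. Sums of exponentials have small matrix rank across any partition of the bits. Neither argument applies to the sigmoid: a single sigmoid neuron can already be a scaled Cauchy matrix of full rank. To our knowledge, the bounds above are the first for the MVM that cover such activations with unbounded weights.

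Our method adapts the partial derivatives of Nisan and Wigderson [10] and the shifted partial derivatives of Kayal [11]. A function on $\mathcal X$ has no derivatives in $x$, and [9] replaces them by partial evaluations. We instead differentiate in the *weights of the target* and shift by monomials in $x$. The weights of the simulating network depend on $a$ in an unknown way, but each derivative of $Q_j$ in $a$ still has degree at most $s$ in $x$. As in the tensor separations of [12], the conclusion holds outside a null set of weights. The results concern real-valued targets and very high accuracy, and they give no bound for classification or for constant error.

## 2 Unified Width Lower Bound for Reconciled Polynomial Machines

Let $\mathcal P_D$ be the space of functions on $\mathcal X$ given by polynomials of degree at most $D$. Its dimension is $N(D)=\sum_{0\le j\le D}\binom dj$, which is zero for $D<0$. We write $x^I=\prod_{i\in I}x_i$.

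An activation $\sigma:\mathbb R\to\mathbb R$ is *tame* if it is definable in an o-minimal expansion of the real field. Examples are the threshold, ReLU, polynomials, the exponential, sigmoid, tanh and softplus [13], and GELU [14]. Some assumption is necessary. For $\sigma(y)=\sin(e^y)$, the single neurons $u\,\sigma(c+\sum_i2^{i-1}x_i)$ are dense in $\mathbb R^{\mathcal X}$, by Kronecker's theorem and the transcendence of $e$.

From now on $\sigma$ is tame, and "definable" refers to its structure. We use three standard facts [15].

- **(O1)** The boundary of a definable set is null. For every $r$, a definable map on an open box is $C^r$ outside a relatively closed null set. A definable function of one variable is $C^r$ outside a finite set.
- **(O2)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(O3)** A definable family of nonempty sets has a definable choice function.

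A *test* is an operator $\tau=x^I\partial_a^\alpha$. Its *length* is $|\alpha|$ and its *cost* is $c(\tau)=|I|+s|\alpha|$. For a finite set $\mathcal T$ of tests and $0<t<1$, put

$$
L_t(\mathcal T)=\frac{1-t^s}{(1+t)^d}\sum_{\tau\in\mathcal T}t^{c(\tau)}.
$$

**Theorem 1.** *Let $f_a(x)=\psi(a)^\top\kappa(x)$, where $\psi$ is a polynomial map on $\mathbb R^P$. Let $\mathcal T$ be a finite set of tests, all of length $r$. Suppose that for at least one $a$ the functions $\tau f_a$, $\tau\in\mathcal T$, are linearly independent on $\mathcal X$. Then for each $0<t<1$ and almost every $a$,*

$$
W_{\sigma,s}(f_a)\ge L_t(\mathcal T).
$$

The proof uses two lemmas, which are proved in the Appendix. The first handles networks that vary smoothly with $a$. The second, an estimate of a kind familiar in tame geometry [16], handles limits of networks whose weights may diverge.

**Lemma 1.** *Let $g_a$ be a network (2) whose coefficients are $C^r$ functions of $a$ near $a^*$. Assume that for each $j$ and $x$, either $\sigma$ is $C^r$ near $Q_{j,a^*}(x)$, or $Q_{j,a}(x)$ is constant for $a$ near $a^*$. Let $\mathcal T$ consist of tests of length $r$. If the functions $\tau g_a$, $\tau\in\mathcal T$, are linearly independent at $a^*$, then $m\ge L_t(\mathcal T)$.*

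**Lemma 2.** *Let $\mathcal B$ be a bounded open box and let $e:\mathcal B\times(0,1)\to\mathbb R$ be definable. Set $\partial_{a_i}e=0$ wherever this derivative does not exist. If $e(\cdot,\epsilon)\to0$ in measure as $\epsilon\to0$, then $\partial_{a_i}e(\cdot,\epsilon)\to0$ in measure.*

**Proof of Theorem 1.** Fix an integer $m<L_t(\mathcal T)$. The set $\{a:W_{\sigma,s}(f_a)\le m\}$ is definable. Suppose that it has positive measure. By (O1) it contains a bounded open box $\mathcal B$.

Consider the matrix with columns $\tau f_a$. By assumption, one of its $|\mathcal T|\times|\mathcal T|$ minors is a nonzero polynomial in $a$. Shrink $\mathcal B$ so that this minor is bounded away from zero on it.

By (O3) there are networks $g_{a,\epsilon}$ of width $m$, with coefficients definable in $(a,\epsilon)$, such that $\|f_a-g_{a,\epsilon}\|_\infty\le\epsilon$ for $a\in\mathcal B$. Apply Lemma 2 repeatedly to each coordinate of the error. All its iterated partial derivatives of order $r$ tend to zero in measure.

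For fixed $\epsilon$, the smoothness assumptions of Lemma 1 hold at almost every $a$. Indeed, by (O1) the coefficients are $C^r$ near almost every point, and $\sigma$ is $C^r$ outside a finite set $E$. It remains to discard the null boundaries of the sets $\{a:Q_{j,a,\epsilon}(x)=c\}$ with $c\in E$. At a remaining point, a value in $E$ is taken on a whole neighborhood. The error is therefore $C^r$ near that point.

For small $\epsilon$, there is such a point where every $\tau g_{a,\epsilon}$ is close enough to $\tau f_a$ that the chosen minor stays nonzero. Lemma 1 gives $m\ge L_t(\mathcal T)$, a contradiction. ∎

## 3 Multi-View Machine Width Analysis

To apply Theorem 1 we need many independent tests of low cost. We obtain them from a basis for the functions of one view. Put

$$
\mu_j=\min\left\{\binom bj,\binom b{j+1}\right\},\qquad h_j=\binom bj-\mu_{j-1},\qquad \mu_{-1}=0.
$$

**Lemma 3.** *There are families $\mathcal I$ and $\mathcal J$ of subsets of $\{1,\dots,b\}$, with respectively $\mu_j$ and $h_j$ members of size $j$, such that the following hold for every $\ell=a_0+\sum_ia_iz_i$ with $a_1\cdots a_b\ne0$.*

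*(a) The functions $z^I\ell$, $I\in\mathcal I$, and $z^J$, $J\in\mathcal J$, together form a basis of the functions on $\{0,1\}^b$.*

*(b) The functions $z^J\ell^i$ with $J\in\mathcal J$, $i\ge0$ and $|J|+i\le b/2$ are linearly independent.*

*(c) If $a_0,\dots,a_b\in[1,2]$, the matrix of values of the basis in (a) has least singular value at least $2^{-O(b^2)}$.*

Setting input bits to zero cannot increase $W_{\sigma,s}$. By Fubini's theorem, a lower bound for almost all MVMs with $b$ bits per view therefore also holds for larger $b$.

### 3.1 Single-Factor Model Width Analysis

**Theorem 2.** *For almost every $a$, the MVM (1) satisfies*

$$
W_{\sigma,1}(f_a)\ge\frac{(9/8)^n}{6\sqrt n}\quad\text{if } b\ge2,
\qquad
W_{\sigma,1}(f_a)\ge\frac{2^n}{6\sqrt n}\left(1-\frac{1+\ln b}{b}\right)^n\quad\text{if } b\ge27.
$$

*In particular, $W_{\sigma,1}(f_a)=\Omega(2^n/\sqrt n)$ when $b\ge n\ln n$.*

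**Proof.** We keep $s$ general for use in Section 3.2. Fix $0\le r\le n$. Choose a set $S$ of $r$ views, a set $J_p\in\mathcal J$ for each $p\in S$, and a set $I_p\in\mathcal I$ for each $p\notin S$. When all weights are nonzero, the resulting functions

$$
\prod_{p\in S}z_p^{J_p}\ \prod_{p\notin S}z_p^{I_p}\ell_p \tag{3}
$$

are distinct members of the tensor product of the bases in Lemma 3(a). Hence they are linearly independent.

Each function (3) equals $\tau f_a$ for a test of length $r$, built view by view.

- If $p\notin S$, multiply by $z_p^{I_p}$. This costs $|I_p|$.
- If $p\in S$ and $J_p=\emptyset$, differentiate in $a_{p0}$. This costs $s$.
- If $p\in S$ and $J_p\ne\emptyset$, let $i=\min J_p$, differentiate in $a_{pi}$, and multiply by $z_p^{J_p\setminus\{i\}}$. This costs $s+|J_p|-1$.

For this set of tests,

$$
\sum_\tau t^{c(\tau)}=\binom nrA^{n-r}B^r,\qquad A=\sum_{j\ge0}\mu_jt^j,\qquad B=t^s+\sum_{j\ge1}h_jt^{j+s-1}.
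$$

A binomial distribution with $n$ trials has variance at most $n/4$. By Chebyshev's inequality it puts mass at least $3/4$ on at most $3\sqrt n$ integers. So some $r$ satisfies $\binom nrA^{n-r}B^r\ge(A+B)^n/(4\sqrt n)$. Theorem 1 now gives, for almost every $a$,

$$
W_{\sigma,s}(f_a)\ge L_t(\mathcal T)\ge\frac{1-t^s}{4\sqrt n}\,\lambda^n,\qquad \lambda=\frac{A+B}{(1+t)^b}. \tag{4}
$$

For $b=2$ and $s=1$ we have $A=1+t$ and $B=2t$. Taking $t=1/3$ gives $\lambda=9/8$, which proves the first bound.

In general, the definition of $h_j$ gives $\sum_{j\ge1}h_jt^j=(1+t)^b-tA-1$. Hence

$$
A+B=t^{s-1}(1+t)^b+(1-t^s)A-t^{s-1}(1-t).
$$

Since $\mu_j=\binom bj$ for $j<b/2$, we have $A\ge(1+t)^b-2^bt^{b/2}$. It follows that

$$
\lambda\ge1+t^{s-1}(1-t)-\frac{1+(2\sqrt t)^b}{(1+t)^b}. \tag{5}
$$

Take $s=1$ and $t=2(\ln b)/b$. For $b\ge27$ we have $t\le1/4$ and $(1+t)^b\ge e^{bt/2}=b$. Thus $\lambda\ge2-t-2/b$, and (4) gives the second bound. If $b\ge n\ln n$, then $(1+\ln b)/b=O(1/n)$, which gives the last claim. ∎

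### 3.2 Higher-Order Neuron Width Analysis

A neuron of order two can apply its activation to a whole factorization machine. No fixed order removes the exponential cost.

**Theorem 3.** *If $s\ge2$ and $b\ge8s^2\ln(60s)$, then for almost every $a$ the MVM (1) satisfies*

$$
W_{\sigma,s}(f_a)\ge\frac1{7\sqrt n}\left(1+\frac1{3s}\right)^n.
$$

*If $\sigma$ is smooth and not a polynomial on some open interval, then $W_{\sigma,s}(f_a)\le2^{\lceil n/s\rceil}$ for all $a$, all $b$ and all $s\ge1$.*

**Proof.** Take $t=1-1/s$. Then $t^{s-1}(1-t)\ge1/(es)$ and $1-t^s\ge1-1/e$. We also have $2\sqrt t\ge1$ and

$$
\frac{4t}{(1+t)^2}=1-\left(\frac{1-t}{1+t}\right)^2\le1-\frac1{4s^2}.
$$

The last fraction in (5) is therefore at most $2e^{-b/(8s^2)}\le1/(30s)$. So $\lambda\ge1+1/(3s)$, and (4) gives the lower bound.

The upper bound is the construction of [3], written as a finite difference. Group the affine forms into $q=\lceil n/s\rceil$ products $y_1,\dots,y_q$, each of degree at most $s$. Choose $c$ in the given interval with $\sigma^{(q)}(c)\ne0$. Then

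$$
y_1\cdots y_q=\lim_{\delta\to0}\frac1{\delta^q\sigma^{(q)}(c)}\sum_{S\subseteq\{1,\dots,q\}}(-1)^{q-|S|}\,\sigma\Big(c+\delta\sum_{i\in S}y_i\Big).\qquad∎
$$

### 3.3 General Polynomial Model Width Analysis

For a polynomial $F(y_1,\dots,y_n)$, let $\Delta_r(F)$ be the dimension of the span of its partial derivatives of order $r$. On real inputs, the derivatives of order $r$ of a smooth ordinary neuron span at most one dimension. This makes $\Delta_r(F)$ the classical lower bound on width [10, 4]. The next theorem shows that the bound survives when each real variable is replaced by a generic affine form in its own bits.

**Theorem 4.** *Let $F$ have degree at most $q\ge1$ in each variable. Let $0<\delta<1$ and*

$$
b\ge\frac{40n}{\delta}\left(q+\ln\frac{4n}\delta\right).
$$

*Then for almost every $a$,*

$$
W_{\sigma,1}\big(F(\ell_1,\dots,\ell_n)\big)\ge(1-\delta)\max_r\Delta_r(F).
$$

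**Proof.** Fix $r$, and choose $\Delta_r(F)$ multi-indices $\beta$ with $|\beta|=r$ such that the polynomials $\partial^\beta F$ are independent. These polynomials are nonzero, so $\beta_p\le q$ for all $p$.

For each chosen $\beta$, and all $J_1,\dots,J_n\in\mathcal J$ with $q\le|J_p|\le b/2-q$, consider

$$
\Big(\prod_pz_p^{J_p}\Big)(\partial^\beta F)(\ell_1,\dots,\ell_n). \tag{6}
$$

When all weights are nonzero, Lemma 3(b) shows that the products $\prod_pz_p^{J_p}\ell_p^{i_p}$ with $0\le i_p\le q$ are independent. Hence the functions (6) are independent.

To obtain (6) from a test, choose $K_p\subseteq J_p$ of size $\beta_p$. Differentiate once in each $a_{pi}$ with $i\in K_p$, and multiply by $\prod_pz_p^{J_p\setminus K_p}$. This test has length $r$ and cost $\sum_p|J_p|$. Theorem 1 gives the lower bound $(1-t)\rho^n\Delta_r(F)$, where

$$
\rho=(1+t)^{-b}\sum_{q\le j\le b/2-q}h_jt^j.
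$$

Let $X$ be binomial with $b$ trials and success probability $t/(1+t)$. Since $h_j\ge\binom bj-\binom b{j-1}$,

$$
\rho\ge\Pr[q\le X\le b/2-q]-t.
$$

Take $t=\delta/(4n)$. The mean $\nu$ of $X$ satisfies $8(q+\ln(1/t))\le\nu\le b/5$, so $[\nu/2,2\nu]\subseteq[q,b/2-q]$. By the Chernoff bounds, $X$ lies outside $[\nu/2,2\nu]$ with probability at most $e^{-\nu/8}+e^{-\nu/3}\le2t$. Therefore $(1-t)\rho^n\ge(1-t)(1-3t)^n\ge1-\delta$. ∎

The factor $1-\delta$ cannot be replaced by one larger than $1$. For $F=\sum_py_p^2$ and $\sigma(y)=y^2$, we have $\Delta_1(F)=n$, and $n$ neurons suffice.

**Corollary.** *Let $n\ge2$ and $b\ge k\lceil80kn(1+\ln(8kn))\rceil$. For almost all weights, an MVM $f$ with $k$ factors satisfies*

$$
W_{\sigma,1}(f)\ge\frac k2\binom n{\lfloor n/2\rfloor}.
$$

**Proof.** Set surplus bits to zero and split each view into $k$ blocks of size $\lceil80kn(1+\ln(8kn))\rceil$. Choose weights such that factor $c$ has nonzero weights on block $c$ of each view and zero weights on the other blocks. The model is then an instance of Theorem 4 for $F=\sum_{c=1}^k\prod_{p=1}^ny_{pc}$, with $q=1$ and $\delta=1/2$. Here $\Delta_r(F)=k\binom nr$ for $0<r<n$.

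The tests from that proof give independent functions at this weight vector. Theorem 1 needs independence at only one point, so the bound holds for almost all weights of the full model. ∎

For the sigmoid, Theorem 3 gives the upper bound $k2^n$. Simulating all $k$ factors together thus saves at most a factor $O(\sqrt n)$ over simulating them separately.

## 4 Sigmoid Network Approximation Error Analysis

In this section $\sigma(y)=1/(1+e^{-y})$, $s=1$, and $f_a$ is the MVM (1). Replacing each hidden weight $w$ by $v=e^{-w}$ gives

$$
g_\theta(x)=\sum_{j=1}^m\frac{u_j}{1+v_{j0}\prod_iv_{ji}^{x_i}},\qquad \theta=(u,v)\in\Theta=\mathbb R^m\times\mathbb R_{>0}^{m(d+1)}. \tag{7}
$$

By the Tarski–Seidenberg theorem, the exceptional set in Theorem 2 is semialgebraic over $\mathbb Q$. Being null, it lies in the zero set of a nonzero polynomial with rational coefficients. So Theorem 2 holds for any algebraically independent weights. By the Lindemann–Weierstrass theorem, one may take the numbers $e^{\sqrt p}$ for distinct primes $p$.

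### 4.1 Approximation at Finite Accuracy

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $b\ge2$, and let $L$ be either bound of Theorem 2 that applies to $b$. Draw $a$ uniformly from $\mathcal B=(1,2)^{n(b+1)}$. With probability at least $1-2^{-n}$, for all $0<\epsilon<1$, every sigmoid network $g$ with $\|f_a-g\|_\infty\le\epsilon$ has width at least*

$$
\min\left\{L,\ \frac{c\ln(1/\epsilon)}{d^3}\right\}.
$$

We need a quantitative substitute for Lemma 2. Below, $\|\cdot\|_2$ is the Euclidean norm on $\mathbb R^{\mathcal X}$, and all implied constants are absolute.

**Lemma 4.** *Let $1\le m\le2^d$. Suppose that the set of $a\in\mathcal B$ with $\inf_\theta\|f_a-g_\theta\|_2<\epsilon$ has measure greater than $2^{-m-n}$. Then there are $a^*\in\mathcal B$ and an analytic map $\theta(a)\in\Theta$, defined near $a^*$, such that*

$$
\big|\partial_a^\alpha\big(f_a(x)-g_{\theta(a)}(x)\big)\big|\le2^{O(md^3)}\epsilon
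$$

*at $a^*$, for all $x\in\mathcal X$ and $|\alpha|\le n$.*

**Proof of Theorem 5.** If $L$ is the first bound, set surplus bits to zero and assume $b=2$. Take $t$ and $\mathcal T$ from the proof of Theorem 2, so that $L\le L_t(\mathcal T)$.

The matrix with columns $\tau f_a$ consists of columns of a tensor product of $n$ matrices from Lemma 3(c). Its least singular value is therefore at least $2^{-O(nb^2)}\ge2^{-O(d^2)}$ throughout $\mathcal B$.

Fix $1\le m<L$ and put $\epsilon_m=2^{-Cmd^3}$, where $C$ is a large constant. Suppose that the hypothesis of Lemma 4 holds for $\epsilon_m$. At $a^*$, the matrices with columns $\tau f_a$ and $\tau g_{\theta(a)}$ differ in operator norm by at most $2^d\,2^{O(md^3)}\epsilon_m$. For large $C$ this is below the singular value bound. The second matrix then has independent columns, contrary to Lemma 1.

So for each such $m$, outside a set of measure at most $2^{-m-n}$, every network of width $m$ satisfies $\|f_a-g\|_\infty\ge2^{-d}\epsilon_m$. The union of these sets has measure at most $2^{-n}$. Outside it, a network of width $1\le m<L$ and error at most $\epsilon$ has $\log_2(1/\epsilon)\le(C+1)md^3$. Width zero is impossible because $f_a>1$. ∎

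### 4.2 Analysis of View Size and Depth

The exponential lower bound depends both on having two bits per view and on having only one hidden layer.

**Theorem 6.** *If $b=1$, then $W_{\sigma,1}(f_a)\le n+1$ for every $a$. For every $b$ and $a$, sigmoid networks with two hidden layers, of widths $n2^b$ and $n+1$, approximate $f_a$ to every accuracy.*

**Proof.** By continuity in $a$, we may assume that no $\ell_p$ vanishes on the cube. Write $f_a=(-1)^\nu e^\omega$, where $\nu(x)$ counts the negative forms $\ell_p$ and $\omega=\sum_p\ln|\ell_p|$. Solving a Vandermonde system gives constants $c_0,\dots,c_n$ with $(-1)^\nu=\sum_jc_je^{j\nu}$ for $\nu=0,\dots,n$. Thus

$$
f_a=\sum_{j=0}^nc_je^{\omega+j\nu}.
$$

Each exponential costs one neuron, because $e^y=\lim_{T\to\infty}e^T\sigma(y-T)$. Each exponent is a sum of functions of single views, so it is affine when $b=1$. In general it is a linear combination of the $n2^b$ indicators that a given view equals a given string. These indicators are conjunctions, and hence limits of single sigmoid neurons. ∎

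For $b=2$, two hidden layers need at most $5n+1$ neurons, while one hidden layer almost surely needs at least $(9/8)^n/(6\sqrt n)$. This establishes the separation sought in [1, Theorem 4] for almost every MVM of this shape, on the binary feature space of that paper.

## 5 Appendix

**Proof of Lemma 1.** For $|\alpha|=r$, the product and chain rules give, at $a^*$,

$$
\partial_a^\alpha\big(u_j\sigma(Q_j)\big)=\sum_{i=0}^rR_{j,\alpha,i}\,\sigma^{(i)}(Q_j).
$$

Here $R_{j,\alpha,i}$ is a linear combination, with coefficients independent of $x$, of products of $i$ derivatives of $Q_j$ in $a$, each of positive order. These derivatives lie in $\mathcal P_s$, so $R_{j,\alpha,i}\in\mathcal P_{si}$.

If $Q_{j,a}(x)$ is locally constant in $a$, then $R_{j,\alpha,i}(x)=0$ for $i\ge1$. The formula therefore remains valid at such $x$ if undefined derivatives of $\sigma$ are read as zero.

A test of length $r$ and cost at most $D$ has $|I|\le D-sr$. It sends $g_a$ into the space

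$$
\sum_{j=1}^m\sum_{i=0}^r\mathcal P_{D-s(r-i)}\cdot\sigma^{(i)}(Q_j),
$$

which does not depend on the test. Linear independence gives

$$
\#\{\tau\in\mathcal T:c(\tau)\le D\}\le m\sum_{i\ge0}N(D-si).
$$

Multiplying by $t^D$ and summing over $D\ge0$ gives

$$
\frac1{1-t}\sum_\tau t^{c(\tau)}\le\frac{m(1+t)^d}{(1-t)(1-t^s)}.\qquad∎
$$

**Proof of Lemma 2.** For $\eta,\delta>0$, consider the two sets

$$
S^\pm=\{a\in\mathcal B:\ |e(a,\epsilon)|\le\eta,\ \pm\partial_{a_i}e(a,\epsilon)>\delta\}.
$$

By (O2), a line parallel to the $i$th axis meets each of them in at most $K$ intervals or points. The constant $K$ is independent of the line and of $\epsilon,\eta,\delta$. By the mean value theorem, each interval has length at most $2\eta/\delta$. Fubini's theorem gives

$$
\operatorname{vol}\{|\partial_{a_i}e|>\delta\}\le\operatorname{vol}\{|e|>\eta\}+C_{\mathcal B}K\eta/\delta,
$$

where $C_{\mathcal B}$ depends only on the box. Let $\epsilon\to0$ and then $\eta\to0$. ∎

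**Proof of Lemma 3.** Let $U_j$ be the inclusion matrix whose rows are the $(j+1)$-subsets and whose columns are the $j$-subsets of $\{1,\dots,b\}$. Put $U_{-1}=U_b=0$. Counting common subsets and supersets gives the classical identity [17]

$$
U_j^\top U_j-U_{j-1}U_{j-1}^\top=(b-2j)\,\mathrm{Id}.
$$

Hence $U_j^\top U_j\succeq\mathrm{Id}$ for $j<b/2$, and $U_jU_j^\top\succeq\mathrm{Id}$ for $b/2\le j<b$. So $U_j$ has rank $\mu_j$, and its nonzero singular values are at least $1$.

Let $M_j$ be a $\mu_j\times\mu_j$ submatrix of $U_j$ with largest absolute determinant. By Cramer's rule, $U_j=YM_j$ or $U_j=M_jY$, where all entries of $Y$ lie in $[-1,1]$. Thus $\|M_j^{-1}\|\le\|Y\|\le2^b$. Let $\mathcal I$ consist of the column indices of all the $M_j$. Let $\mathcal J$ consist of $\emptyset$ and, for each $j$, the $(j+1)$-sets that are not row indices of $M_j$.

Let $G_j$ be the space of functions of degree at most $j$ on $\{0,1\}^b$, modulo those of lower degree. Multiplication by $\ell$ maps $G_j$ to $G_{j+1}$. In the bases of scaled monomials $\prod_{i\in I}a_iz_i$, its matrix is $U_j$.

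Expand the functions in (a) in monomials and group them by degree. The coefficient matrix is block triangular. Its block in degree zero is $1$. Up to row and column scalings by products of the $a_i$, its block in degree $j+1$ is

$$
\begin{pmatrix}M_j&0\\ *&\mathrm{Id}\end{pmatrix},
$$

where $*$ is a submatrix of $U_j$. This proves (a).

For $1\le j\le b/2$, multiplication by $\ell$ is injective on $G_{j-1}$. The monomials $z^J$ with $J\in\mathcal J$ and $|J|=j$ span a complement of its image in $G_j$. By induction, the classes of $z^J\ell^i$ with $|J|+i=j$ form a basis of $G_j$. This proves (b).

If all $a_i\in[1,2]$, the coefficient matrix and the inverses of its $b+1$ diagonal blocks have norm at most $2^{O(b)}$. Block substitution bounds the norm of its inverse by $2^{O(b^2)}$. The map from values to monomial coefficients has entries in $\{0,\pm1\}$, so its norm is at most $2^b$. This proves (c). ∎

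**Proof of Lemma 4.** Put $\delta=2^{-m-n}$. We first choose approximating networks that satisfy polynomial equations of controlled degree.

Let $R(\theta)=1+\|\theta\|^2+\sum_{j,i}1/v_{ji}$. Its sublevel sets in $\Theta$ are compact. For small enough $\zeta>0$, the set

$$
G=\Big\{a\in\mathcal B:\ \inf_\theta\big(\|f_a-g_\theta\|_2^2+2\zeta R(\theta)\big)<\epsilon^2\Big\}
$$

has measure greater than $\delta$. Fix such a $\zeta$. For $\|\xi\|\le1$, define

$$
\Phi(a,\theta)=\|f_a-g_\theta\|_2^2+\zeta\big(R(\theta)+\xi\cdot\theta\big).
$$

Since $|\xi\cdot\theta|\le R/2$, the function $\Phi(a,\cdot)$ attains its minimum in $\Theta$. For $a\in G$, every minimizer satisfies $\|f_a-g_\theta\|_2<\epsilon$.

For each $a$, Sard's theorem shows that all critical points of $\Phi(a,\cdot)$ are nondegenerate for almost every $\xi$. By Fubini's theorem, we may fix one $\xi$ for which this holds at almost every $a$. Let

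$$
V=\{(a,\theta)\in\mathcal B\times\Theta:\ \nabla_\theta\Phi=0,\ \det\nabla_\theta^2\Phi\ne0\}.
$$

By the implicit function theorem, $V$ is locally the graph of an analytic map $\theta(a)$. Differentiation in $a_i$ along this graph is the operator

$$
D_i=\partial_{a_i}-\big((\nabla_\theta^2\Phi)^{-1}\partial_{a_i}\nabla_\theta\Phi\big)\cdot\nabla_\theta.
$$

We next bound degrees. Let $H$ be the product of all the $v_{ji}$ and all the denominators in (7), over all $j$ and $x$. Then $H^2\Phi$ and $E=H\det(H^4\nabla_\theta^2\Phi)$ are polynomials of degree $2^{O(d)}$, and $E$ does not vanish on $V$. The errors $e_x=f_a(x)-g_\theta(x)$ and the coefficients of the $D_i$ are polynomials of degree $2^{O(d)}$ divided by $E$. By induction, for $|\alpha|\le n$ the function $D^\alpha e_x$ is a polynomial of degree $2^{O(d)}$ divided by $E^{2|\alpha|+1}$.

Let $h=D^\alpha e_x$ with $|\alpha|<n$, and fix all coordinates of $a$ except $a_i$. The corresponding slice of $V$ is a curve with local coordinate $a_i$. For a real number $y$, consider its points with $h=y$ and $D_ih\ne0$. They solve the $m(d+2)+1$ equations

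$$
\nabla_\theta\Phi=0,\qquad h=y
$$

in the unknowns $(\theta,a_i)$. The Jacobian determinant is $\det(\nabla_\theta^2\Phi)\,D_ih\ne0$, so these solutions are nondegenerate. After denominators are cleared, Bézout's theorem bounds their number by some $K=2^{O(md^2)}$, uniformly in all choices.

By change of variables, the integral of $|D_ih|\,|da_i|$ over the part of the curve where $|h|\le\eta$ is at most $2\eta K$. Integrating over the other coordinates gives, for all $\eta,\Lambda>0$,

$$
\operatorname{vol}\{a:\ \text{some }(a,\theta)\in V\text{ has }|h|\le\eta\text{ and }|D_ih|>\Lambda\eta\}\le2K/\Lambda. \tag{8}
$$

There are $T\le2^{O(d^2)}$ triples $(x,\alpha,i)$. Put $\Lambda=2KT/\delta=2^{O(md^2)}$ and apply (8) to each triple with $\eta=\epsilon\Lambda^{|\alpha|}$. The exceptional sets have total measure at most $\delta$.

We can therefore choose $a^*\in G$ outside all of them, together with a nondegenerate minimizer $\theta^*$. At $(a^*,\theta^*)\in V$ we have $|e_x|\le\epsilon$ for all $x$. Induction on $|\alpha|$ gives

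$$
|D^\alpha e_x|\le\epsilon\Lambda^{|\alpha|}\le2^{O(md^3)}\epsilon\qquad(|\alpha|\le n).
$$

The local graph of $V$ through this point is the required map $\theta(a)$. ∎
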